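# Relative-Error Coresets for Dictionaries via Sparsity Slack

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dictionary learning looks for $k$ atoms such that each of $n$ signals in $\mathbb R^d$ is close to a combination of $s$ atoms. We ask whether a weighted sample of the signals, of size independent of $n$, can control the cost of *every* dictionary up to a factor $1+\varepsilon$, on arbitrary real data. We allow the guarantee to hold at a larger sparsity $t$: the $s$-sparse cost on the sample must bound the $t$-sparse cost on the input, and vice versa. For $s\ge2$ the answer has two thresholds.

If $t<2s$ and $k>2s$, there are inputs from which no signal can be dropped. If $t=2s$, there is always such a coreset, of size independent of $n$, of $d$ and of the precision of the data. Its worst-case size is exponential in $k/s$ as long as $t\le s(\log_2 s-\log_2\log_2 s-1)$. At $t=s\lceil\log_2(s+1)\rceil$ it drops to $k^{O(s^2)}/\varepsilon^4$. For fixed $s$, this last coreset is computed by a randomized algorithm in time near-linear in $nd$ and polynomial in $k$. In both constructions, at most $n/k^2$ input signals need more than $s$ atoms.

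**Key words:** Sparsity, dictionary learning, coresets, projective clustering, lower bounds

## 1 Introduction

Sparse representation is a standard model for images and other signals. In this model a signal is close to a combination of a few vectors, called atoms, from a dictionary that is learned from examples. Given a matrix $Y\in\mathbb R^{d\times n}$ whose columns are the signals, the learning problem is

$$\min_{D\in\mathbb R^{d\times k},\,X\in\mathbb R^{k\times n}}\|Y-DX\|_F^2\quad\text{s.t. every column of $X$ has at most $s$ non-zeros.}\tag{1}$$

Heuristics such as K-SVD [1] recode all the signals in every iteration. This is expensive, since one high-definition image already has millions of patches.

Feldman, Feigin and Sochen [8] proposed to run the solver on a *coreset*: a small weighted sample on which every dictionary has about the same cost as on $Y$. They aimed for relative error and a size independent of $n$. Their multiplicative bound assumes a suitable initial dictionary $D_0$, which they could not compute. Without this assumption, the error is $\varepsilon$ times the cost of $D_0$, and only dictionaries that contain $D_0$ are covered. Such an error can exceed the optimal cost by any factor, and it is least informative when the data fit the sparse model well.

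In its strict form, this goal is blocked by the obstruction that Har-Peled [12] found for projective clustering. We show that it can be reached, for all data and all dictionaries, if a small fraction of the signals may use more atoms of the same dictionary. We also determine how many more atoms are needed.

## 2 Our contribution

Let $\mathrm{cost}_s(Y,D)$ be the error in (1) for a fixed $D$ and the best $X$. We seek a weighted subset $C$ of $Y$ such that, for every $D\in\mathbb R^{d\times k}$,

$$\mathrm{cost}_t(Y,D)\le(1+\varepsilon)\,\mathrm{cost}_s(C,D)\quad\text{and}\quad\mathrm{cost}_t(C,D)\le(1+\varepsilon)\,\mathrm{cost}_s(Y,D).$$

For $t=s$ this is the usual notion of a coreset. The table gives the worst-case size of $C$ for $s\ge2$, $k>2s$ and constant $\varepsilon$. Throughout, $\log$ is to base 2.

| Sparsity $t$ | Lower bound (Theorem 2) | Upper bound (Theorem 1) |
|---|---|---|
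| $s\le t<2s$ | $n$ | $n$ (trivial) |
| $2s\le t\le s(\log s-\log\log s-1)$ | $2^{\lfloor(k-1)/s\rfloor}$ | $2^{k^{O(s^2)}}$ (for all $t\ge2s$) |
| $t\ge s\lceil\log(s+1)\rceil$ | $(k/2s)^{s^2/(9t)}$, if $k\ge2(s^2+t)$ | $k^{O(s^2)}$ |

Thus the threshold for a size independent of $n$ is exactly $2s$. The threshold for a size polynomial in $k$, with $s$ fixed, is $s\log s-O(s\log\log s)$.

The upper bounds need no initial dictionary, no incoherence, no bound on the coefficients and no bound on the precision of $Y$. The lower bounds hold for every approximation factor. As a consequence of the upper bounds, any approximation algorithm for (1), under any constraints on $D$, can be run on samples of size independent of $n$. It keeps its ratio up to a factor $(1+\varepsilon)^2$, at sparsity $t$ and with no extra atoms; see Corollary 1.

## 3 Dictionaries and projective clustering

A dictionary defines $m=\binom ks$ subspaces of dimension at most $s$, and each signal pays its squared distance to the nearest one. Projective clustering is the same problem with arbitrary subspaces.

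**Earlier coresets.** Har-Peled [12] showed that covering by two slabs in $\mathbb R^3$ has no small coreset. The general positive results therefore assume integer coordinates bounded by some $\Delta$ [7, 19, 18]. Dexter, Drineas, Woodruff and Yasuda [6] applied the coreset of Tukan et al. [18] to dictionary learning. To our knowledge this is the best previous relative-error coreset for (1). For constant $\varepsilon$ its stated size is $(s\log(d\Delta))^{O(sm)}\log n$. This depends on $n$ and on the precision, and it is exponential in $\binom ks$, but it needs no slack.

Bhaskara and Tai [3] relax both the sparsity and the number of atoms. They obtain a learning algorithm with additive error $\varepsilon\|Y\|_F^2$, under a bound on the coefficients. A different relaxation of coresets, for $k$-means, was recently studied in [16].

**What dictionaries add.** Any two subspaces of a dictionary lie in the span of $2s$ of its atoms. Suppose that each of many signals has a dictionary that represents all the other signals well, but not this one. Each signal then colors the others by their supports. Ramsey's argument gives $s+1$ signals near a common $s$-dimensional subspace, each of which sees only two colors among the rest. One of them is nearly a combination of the rest with bounded coefficients, so $2s$ atoms represent it well after all.

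To get a polynomial bound, we instead spend one color to *halve* the dimension, and repeat this $\lceil\log(s+1)\rceil$ times. Section 6 turns both arguments into an algorithmic test. Section 7 boosts the test into a sampling distribution, which takes the place of the sensitivities of [9].

## 4 Coresets with slack

For $y\in\mathbb R^d$, $D\in\mathbb R^{d\times k}$ and a set $C$ of columns with weights $w\ge0$, let

$$\mathrm{err}_s(y,D)=\min_{\|x\|_0\le s}\|y-Dx\|^2,\qquad\mathrm{cost}_s(C,D)=\sum_{y\in C}w(y)\,\mathrm{err}_s(y,D).$$

The columns of $Y$ have weight 1. Since $\mathrm{err}_s(ay,D)=a^2\mathrm{err}_s(y,D)$, a weight can be absorbed by multiplying its column by $\sqrt{w(y)}$. Equal vectors at different positions of a matrix or list count as different entries.

**Definition 1.** Let $t\ge s$ and $\alpha\ge1$. A weighted subset $C$ of the columns of $Y$ is an *$(s,t,\alpha)$-coreset* if, for every $D\in\mathbb R^{d\times k}$,

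$$\mathrm{cost}_t(Y,D)\le\alpha\,\mathrm{cost}_s(C,D)\quad\text{and}\quad\mathrm{cost}_t(C,D)\le\alpha\,\mathrm{cost}_s(Y,D).\tag{2}$$

A coreset for $t$ is also a coreset for every larger $t$. Running times count operations on real numbers.

We use two published results.

**Fact 1 ([11]).** Consider a family of sets indexed by $P$ real parameters. Suppose that membership is given by a fixed Boolean formula in $\sigma$ polynomial inequalities of degree at most $g$ in the parameters and the point. Then its VC-dimension is $O(P\log(2\sigma g))$.

**Fact 2 ([14]).** For a family of VC-dimension $v$, an i.i.d. sample of size $O((v+\log(1/\delta))/\eta^2)$ estimates the probabilities of all its sets within $\eta$, with probability at least $1-\delta$.

We also use the standard barycentric spanner [2]. Every finite list of vectors contains a basis of its span in which all the vectors of the list have coefficients in $[-1,1]$. Indeed, take a basis of maximum volume and apply Cramer's rule.

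## 5 Why slack?

**Sparse coding already uses it.** Guarantees for pursuit algorithms often compare a code with $O(s)$ atoms to the best code with $s$ atoms; see [20].

**Few signals pay for it.** In Theorem 1, the first inequality of (2) is attained by a matrix $X$ in which all but $n/k^2$ columns are $s$-sparse. The average number of non-zeros per signal is therefore at most $s+1/k$.

**Constrained optimization.** The dictionary in (2) is the same on both sides. Constraints such as non-negative or incoherent atoms are preserved, and (2) also applies to the output of a heuristic.

**Distributed data.** Both inequalities are additive. Hence a union of coresets of disjoint parts of $Y$ is a coreset of $Y$, with the same $t$ and $\alpha$.

## 6 A test for a single signal

In this section and the next, $2\le s<k$, the integer $L$ is either $2$ or $\lceil\log(s+1)\rceil$, and $t=Ls$. Note that $L\le s$. Put

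$$m=\binom ks,\qquad q=m^2,\qquad\Gamma=2(s+1)^{L+1},\qquad K=(2s+1)^2\Gamma^2,$$

$$N=\begin{cases}1+2m\cdot48^L(8q^2)^{4s}=k^{O(s^2)}&\text{if }L=\lceil\log(s+1)\rceil,\\[2pt]1+m(2q)^{(2q)^s}=2^{k^{O(s^2)}}&\text{otherwise.}\end{cases}\tag{3}$$

Given a non-empty list $R$ of vectors and a vector $y$, we want to certify that every dictionary which is good for $R$ at sparsity $s$ is good for $y$ at sparsity $t$.

A *tuple* is a possibly empty sublist of at most $s$ entries of $R$. A family of subsets of $R$ is an *$a$-cover* if its members can be given non-negative weights, of total at most $a$, so that every entry of $R$ lies in members of total weight at least 1. By averaging, for every $B\subseteq R$ some member of an $a$-cover contains at least $|B|/a$ entries of $B$.

The *radius* of $R$ is the least $\rho\ge0$ for which the *slabs*

$$\{x\in R:\mathrm{dist}(x,\mathrm{span}\,A)\le\rho\},$$

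taken over all tuples $A$, form an $m$-cover. For this $\rho$ and a matrix $H$, define

$$\|v\|_H=\min\big\{(\|x\|^2+\|u\|^2)^{1/2}:v=Hx+\rho u\big\},$$

with value $\infty$ if there is no solution. Its square is the usual ridge leverage score of $v$. It satisfies the triangle inequality, is absolutely homogeneous, and does not increase when columns are added to $H$. It is at most 1 on the columns of $H$ and on vectors of length at most $\rho$.

The *cell* of a tuple $A$ is $\{x\in R:\|x\|_A\le2s+1\}$. A *history* is a sequence of at most $L$ tuples, which we also view as the matrix of all their vectors.

---
**Algorithm 1** $\texttt{Test}(R,y)$

1. Compute the radius of $R$ and the cells of all tuples.
2. Mark a history $H$ of length $L$ as *open* if $\|y\|_H>\Gamma$.
3. For $l=L-1,\dots,0$, mark a history $H$ of length $l$ as open if the cells of the tuples $A$ for which $(H,A)$ is open form a $q$-cover.
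4. Reject if the empty history is open. Otherwise accept.
---

There are $(|R|+1)^{O(sL)}$ histories, and each covering condition is a linear program with a 0/1 matrix. The radius is one of the distances between an entry and the span of a tuple. The test therefore takes $d(|R|+1)^{O(sL)}$ time. Its answer does not depend on the order of $R$.

**Lemma 1.** *If $\texttt{Test}(R,y)$ accepts, then every $D\in\mathbb R^{d\times k}$ satisfies*

$$\mathrm{err}_t(y,D)\le K\max_{x\in R}\mathrm{err}_s(x,D).$$

*Proof.* Suppose that a set $P\subseteq R$ lies within distance $\sigma$ of a subspace of dimension at most $s$. Choose a tuple $A\subseteq P$ whose projections form a barycentric spanner of the projections of $P$. Then every $x\in P$ can be written as

$$x=\sum_{a\in A}\xi_aa+g,\qquad|\xi_a|\le1,\quad\|g\|\le(s+1)\sigma.\tag{4}$$

Let $\lambda=\max_{x\in R}\mathrm{err}_s(x,D)$. Color each entry of $R$ by an optimal set of $s$ atoms, using at most $m$ colors. Applying (4) to each color class shows that $\rho\le(s+1)\sqrt\lambda$.

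Next, take an $m$-cover by slabs and split each slab by color. The pieces form a $q$-cover. By (4) with $\sigma=\rho$, each piece lies in the cell of a tuple taken from that piece. Hence the cells of the monochromatic tuples form a $q$-cover.

It follows that a history of length less than $L$ which is not open can be extended by a monochromatic tuple to a history which is not open. Starting from the empty history, we obtain a history $H$ of $L$ monochromatic tuples with $\|y\|_H\le\Gamma$.

Let $F$ be the span of the at most $Ls$ atoms in their colors. Each of the at most $Ls\le s^2$ columns of $H$ is within $\sqrt\lambda$ of $F$. Writing $y=Hx+\rho u$ with $\|x\|,\|u\|\le\Gamma$, we get

$$\mathrm{dist}(y,F)\le\|x\|_1\sqrt\lambda+\rho\Gamma\le(2s+1)\Gamma\sqrt\lambda.\qquad\square$$

The next lemma is the core of the upper bounds.

**Lemma 2.** *In any list $Z$ of at least two vectors, fewer than $N$ entries $y$ are rejected by $\texttt{Test}(Z\setminus\{y\},y)$.*

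*Proof.* Suppose that at least $N$ entries are rejected. For a rejected $y$, let $\rho_y$ be the radius of $Z\setminus\{y\}$. We maintain an open history $H_y$ of the test of $y$, initially empty. We write $|v|_y$ for $\|v\|_{H_y}$, computed with $\rho_y$. Step 3 of the test gives the following.

> $(*)$ If $H_y$ has length less than $L$ and $B\subseteq Z\setminus\{y\}$, then $H_y$ has an open extension by a tuple whose cell contains at least $|B|/q$ entries of $B$. After this extension, $|x|_y\le2s+1$ for every $x$ in that cell.

We shall find an entry $y$ such that $H_y$ has length $L$ and $|y|_y\le\Gamma$. This contradicts Step 2.

Take a rejected entry with the smallest $\rho_y$. One of its slabs contains a set $B_0$ of at least $(N-1)/m$ other rejected entries. Let $W_0$ be the subspace of this slab, and let $w_x$ be the projection of $x$ on $W_0$. Then $\dim W_0\le s$. By the choice of the smallest radius,

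$$|x-w_x|_y\le1\qquad\text{for all }x,y\in B_0.\tag{5}$$

**Case 1: $L=2<\lceil\log(s+1)\rceil$.** Consider an ordered set of at least $(2q)^j$ rejected entries whose histories can still be extended. We can select $j+1$ of them, and extend each of their histories once, so that the new cell of each selected entry contains all the later selected entries. Indeed, select the first entry, apply $(*)$ to the others, and continue inside the resulting cell. For $j\ge1$ this cell retains at least $((2q)^j-1)/q\ge(2q)^{j-1}$ entries.

Apply this to $B_0$ with $j=(2q)^s$. Apply it again to the selected entries, in reverse order, with $j=s$. We obtain a set $S$ of $s+1$ entries, with histories of length 2, such that $|x|_y\le2s+1$ for all distinct $x,y\in S$.

The vectors $w_x$, $x\in S$, are linearly dependent. Dividing a dependence by a coefficient of largest absolute value gives $y\in S$ with $w_y=\sum_{x\in S\setminus\{y\}}\xi_xw_x$ and $|\xi_x|\le1$. Hence

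$$y=(y-w_y)+\sum_x\xi_xx-\sum_x\xi_x(x-w_x).$$

By (5), $|y|_y\le1+s(2s+1)+s\le\Gamma$, as required.

**Case 2: $L=\lceil\log(s+1)\rceil$.** Put

$$r_l=\lfloor s/2^l\rfloor,\qquad p=\frac1{8q^2},\qquad\kappa_l=2(s+1)^{l+1}-(2s+1).$$

For $l=0,\dots,L$ we construct a set $B_l$ of rejected entries with histories of length $l$, a subspace $W_l$ of dimension at most $r_l$, and vectors $w_x\in W_l$, such that

$$|x-w_x|_y\le\kappa_l\ \text{ for all }x,y\in B_l,\qquad|B_l|\ge|B_0|\,48^{-l}p^{2(r_0+\dots+r_{l-1})}.\tag{6}$$

Since $\sum_lr_l\le2s$, the second bound and (3) give $|B_l|\ge2$. Since $r_L=0$, the first bound with $l=L$ and $x=y$ gives $|y|_y\le\Gamma$, as required. For $l=0$, (6) follows from (5).

Assume (6) for some $l<L$, and write $r=r_l\ge1$.

*A dense bipartite graph.* Split $B_l$ into two sides, each of size at least $|B_l|/3$. For every $y\in B_l$, use $(*)$ greedily to list $2q$ alternative open extensions of $H_y$. Their cells miss at most a fraction $(1-1/q)^{2q}<1/4$ of the opposite side. So for at least half of the pairs from opposite sides, each entry lies in a listed cell of the other.

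There are $4q^2$ pairs of indices into the lists, so one pair $(i,j)$ accounts for at least a fraction $p$ of all pairs from opposite sides. Apply the $i$th extension to every entry of the first side and the $j$th to every entry of the second. We obtain a bipartite graph of density at least $p$ in which every edge $xy$ satisfies

$$|x|_y\le2s+1\quad\text{and}\quad|y|_x\le2s+1.\tag{7}$$

*Halving the dimension.* Let $A'$ be a list of at most $r/2$ entries from one side, and let $A$ be a list of at most $r$ entries from the opposite side. Let $T(A,A')$ be the set of entries $x$ on the side of $A'$ that are adjacent to all of $A$ and satisfy

$$w_x=\sum_{a\in A}\xi_{x,a}w_a+w'_x,\qquad|\xi_{x,a}|\le1,\quad w'_x\in\mathrm{span}\{w_a:a\in A'\}.\tag{8}$$

Let $\theta$ be the largest fraction of its side that any such set occupies. We claim that $\theta\ge p^{2r}/16$.

Draw $r$ entries from each side, uniformly and independently. By two applications of Jensen's inequality, as in [13], all $r^2$ pairs are edges with probability at least $p^{r^2}$.

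Suppose that this happens. Let $I$ be the set of positions of a barycentric spanner of the $2r$ vectors $w_x$ of the drawn entries. Then $|I|\le r$, so one side has at most $r/2$ positions in $I$; break a tie in favor of the first side. Let $A'$ be the entries at these positions, and let $A$ be the entries at the other positions of $I$. At least $r/2$ positions remain on the side of $A'$, and all their entries lie in $T(A,A')$.

For a fixed $I$, conditioned on the entries at $I$, this last event has probability at most $\theta^{r/2}$. There are at most $4^r$ sets $I$. Hence $p^{r^2}\le4^r\theta^{r/2}$, which proves the claim.

*The next level.* Let $B_{l+1}=T(A,A')$ attain $\theta$, and let $W_{l+1}=\mathrm{span}\{w_a:a\in A'\}$. Then $|B_{l+1}|\ge|B_l|p^{2r}/48$ and $\dim W_{l+1}\le\lfloor r/2\rfloor=r_{l+1}$. For $x\in B_{l+1}$, (8) gives

$$x-w'_x=(x-w_x)+\sum_{a\in A}\xi_{x,a}\big(a-(a-w_a)\big).$$

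Every $y\in B_{l+1}$ is adjacent to all of $A$. So (6) and (7) yield

$$|x-w'_x|_y\le\kappa_l+s(2s+1+\kappa_l)=\kappa_{l+1}.$$

Replacing $w_x$ by $w'_x$ completes the induction. $\square$

## 7 Coreset for all dictionaries

By Lemma 2, a random signal is usually certified by a random list. A similar leave-one-out argument is used for leverage scores in [5]. We reach all the signals by doubling weights, following Clarkson [4]. In our setting the vectors are also rescaled in every round. Averaging the resulting distributions avoids a factor $\log n$ in the size.

---
**Algorithm 2** $\texttt{Coreset}(Y,c,\delta)$

Put $b=32N$, $h=\lceil4\log(2n)\rceil$ and $J=\lceil8\ln(4nh/\delta)\rceil$. Give every column mass 1.

1. For $i=1,\dots,h$:
   - Let $\mu_i$ be the distribution proportional to the masses, and let $z_i(y)=y/\sqrt{\mu_i(y)}$.
   - Draw $J$ independent lists $R$, each of $b$ i.i.d. vectors $z_i(x)$ with $x\sim\mu_i$.
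   - A column $y$ *passes* if $\texttt{Test}(R,z_i(y))$ accepts for at least half of the lists. Double the mass of every other column.
2. Put $\displaystyle\mu(y)=\frac1{2n}+\frac1{2h}\sum_{i=1}^h\mu_i(y)$.
3. Return $c$ i.i.d. columns drawn from $\mu$, with weights $w(y)=1/(c\mu(y))$.
---

Put $\gamma=1/(64b)$. For $\lambda>0$ define the clipped cost

$$\Phi(D,\lambda)=\sum_{y\in Y}\min\{\mathrm{err}_s(y,D)/\lambda,\ \mu(y)\}.$$

The next lemma says that a dictionary which is good for most of $\mu$ at sparsity $s$ is good for every signal at sparsity $t$.

**Lemma 3.** *With probability at least $1-\delta/2$, the following holds for all $D\in\mathbb R^{d\times k}$ and $\lambda>0$. If $\Phi(D,\lambda)\le\gamma$, then $\mathrm{err}_t(y,D)\le16K\lambda\,\mu(y)$ for every $y\in Y$.*

*Proof.* Let $a_i(y)$ be the probability, given $\mu_i$, that a random list of round $i$ accepts $z_i(y)$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/2$ all $nh$ empirical frequencies differ from these probabilities by less than $1/4$. Assume this. Then passing implies $a_i(y)>1/4$, and failing implies $a_i(y)<3/4$.

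Apply Lemma 2 to $b+1$ i.i.d. vectors $z_i(x)$. By symmetry,

$$\mathbb E_{y\sim\mu_i}[1-a_i(y)]\le\frac N{b+1}\le\frac1{32}.$$

So the failing columns have $\mu_i$-measure at most $1/8$, and the final total mass is at most $n(9/8)^h$. Each column therefore fails at most $\log n+h\log(9/8)\le h/2$ times.

Now fix $y$, and fix $D,\lambda$ with $\Phi(D,\lambda)\le\gamma$. Let $\Phi_i$ be the clipped cost with $\mu_i$ in place of $\mu$. The average of the distributions $\mu_i$ is at most $2\mu$ pointwise. By concavity, the average of the $\Phi_i$ is at most $2\gamma$. Hence at most $h/8$ rounds have $\mu_i(y)>16\mu(y)$, and at most $h/8$ rounds have $\Phi_i>16\gamma$. Choose a round $i$ in which neither happens and $y$ passes.

The columns $x$ with $\mathrm{err}_s(z_i(x),D)>\lambda$ have $\mu_i$-measure at most $\Phi_i\le1/(4b)$. A random list thus avoids them with probability at least $3/4$. Since $a_i(y)>1/4$, some list both avoids them and accepts $z_i(y)$. Lemma 1 gives $\mathrm{err}_t(z_i(y),D)\le K\lambda$. That is,

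$$\mathrm{err}_t(y,D)\le K\lambda\mu_i(y)\le16K\lambda\mu(y).\qquad\square$$

Next we estimate clipped errors from a sample whose size is independent of $d$. The proof uses the dimension reduction of [10], and keeps the length of the residual as in [17].

**Lemma 4.** *Let $z$ be a random vector with finite support $Z\subset\mathbb R^d$, and let $\eta,\delta\in(0,1)$. Let $\hat{\mathbb E}$ be the average over $c\ge c_0k^3\eta^{-4}\log(2/\delta)$ i.i.d. copies of $z$, where $c_0$ is a sufficiently large absolute constant. With probability at least $1-\delta$,*

$$\big|(\mathbb E-\hat{\mathbb E})\min\{\mathrm{err}_s(z,D),\Lambda\}\big|\le\eta\Lambda$$

*for all $D\in\mathbb R^{d\times k}$ and $\Lambda>0$ such that $\max_{z\in Z}\mathrm{dist}(z,\mathrm{span}\,D)^2\le\Lambda$.*

*Proof.* It suffices to prove the bound $11\eta\Lambda$ and then rescale $\eta$. Let $U$ be a subspace of dimension at most $k$ that minimizes $\sigma=\max_{z\in Z}\mathrm{dist}(z,U)$. Then $\sigma^2\le\Lambda$ for every pair $(D,\Lambda)$ in the statement.

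The component of $z$ orthogonal to $U$ has a second moment matrix of trace at most $\sigma^2$. Let $V$ be spanned by $U$ and the top $j=\lceil k/\eta^2\rceil$ eigenvectors of this matrix, or all of them if $d<j$. Write $z=z'+z''$ with $z'\in V$ and $z''\perp V$. Then

$$\|z''\|\le\sigma\quad\text{and}\quad\|\mathbb E\,z''z''^T\|_{\rm op}\le\sigma^2/j\le\eta^2\sigma^2/k.$$

The Frobenius norm of $(\hat{\mathbb E}-\mathbb E)z''z''^T$ has expectation at most $\sigma^2/\sqrt c$. Changing one sample changes it by at most $2\sigma^2/c$. By McDiarmid's inequality, with probability at least $1-\delta/2$,

$$\|\hat{\mathbb E}\,z''z''^T\|_{\rm op}\le2\eta^2\sigma^2/k.$$

Given $D$, let $Q$ be the projection on the orthogonal complement of $V$ in $V+\mathrm{span}\,D$. Its rank is at most $k$, so $\mathbb E\|Qz''\|\le\eta\sigma$ and $\hat{\mathbb E}\|Qz''\|\le\sqrt2\,\eta\sigma$. By Pythagoras,

$$\mathrm{err}_s(z,D)=\mathrm{err}_s(z'+Qz'',D)+\|z''-Qz''\|^2.$$

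Put $g_D(z)=\mathrm{err}_s(z',D)+\|z''\|^2$. Distance to a set is 1-Lipschitz, so $\sqrt{\mathrm{err}_s(z,D)}$ and $\sqrt{g_D(z)}$ differ by at most $2\|Qz''\|$. The map $x\mapsto\min\{x^2,\Lambda\}$ is $2\sqrt\Lambda$-Lipschitz. Replacing $\mathrm{err}_s$ by $g_D$ therefore changes the quantity in the lemma by at most $4(1+\sqrt2)\eta\Lambda\le10\eta\Lambda$.

The function $g_D$ is unchanged if we apply to $D$ an orthogonal map that fixes $V$ pointwise. So we may assume that the atoms lie in a fixed subspace that contains $V$ and has dimension at most $2k+j$. The sets $\{z:g_D(z)\le\theta\}$ then have $O(k^2/\eta^2)$ parameters.

Let $G$ denote the Gram determinant, equal to 1 on the empty set. The condition $g_D(z)\le\theta$ holds exactly when some set $S$ of at most $s$ atoms satisfies

$$G(S)>0\quad\text{and}\quad G(S,z')\le(\theta-\|z''\|^2)\,G(S).$$

These are at most $2^{k+1}$ inequalities of degree $O(s)$. By Fact 1, the VC-dimension is $O(k^3/\eta^2)$. By Fact 2, with probability at least $1-\delta/2$ the sample estimates the probabilities of all these sets within $\eta$. Integrating over $\theta\in[0,\Lambda]$ gives $|(\mathbb E-\hat{\mathbb E})\min\{g_D,\Lambda\}|\le\eta\Lambda$. $\square$

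**Theorem 1.** *Let $Y\in\mathbb R^{d\times n}$, $2\le s<k$ and $\varepsilon,\delta\in(0,1)$. Let $t=Ls$, where $L=2$ or $L=\lceil\log(s+1)\rceil$. There is a sample size*

$$c=\begin{cases}k^{O(s^2)}\,\varepsilon^{-4}\log(2/\delta)&\text{for }t=s\lceil\log(s+1)\rceil,\\[2pt]2^{k^{O(s^2)}}\,\varepsilon^{-4}\log(2/\delta)&\text{for }t=2s,\end{cases}$$

*such that, with probability at least $1-\delta$, the output $C$ of $\texttt{Coreset}(Y,c,\delta)$ has the following properties.*

*(i) $C$ is an $(s,t,1+\varepsilon)$-coreset of $Y$.*

*(ii) For every $D\in\mathbb R^{d\times k}$ there is a matrix $X$ with $\|Y-DX\|_F^2\le(1+\varepsilon)\,\mathrm{cost}_s(C,D)$, in which all columns are $t$-sparse and all but at most $n/k^2$ columns are $s$-sparse.*

*The sampling distribution is computed in $nd\log^2(2n/\delta)\cdot N^{O(sL)}$ time, with $N$ as in (3). In the first case the last factor is $k^{O(s^3\log s)}$.*

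*Proof.* Assume the conclusion of Lemma 3. Apply Lemma 4 to $z=y/\sqrt{\mu(y)}$ with $y\sim\mu$, with failure probability $\delta/2$ and $\eta=\varepsilon\gamma/(48K)$. Since $k$, $K$ and $1/\gamma$ are all $N^{O(1)}$, this gives the stated $c$.

Fix $D$, and put $e(y)=\mathrm{err}_s(y,D)/\mu(y)$. The function $\Phi(D,\lambda)$ is continuous in $\lambda$ and tends to 0 as $\lambda\to\infty$.

Suppose first that it never equals $\gamma$. Then it is always smaller than $\gamma$. Letting $\lambda\to0$ in Lemma 3 gives $\mathrm{err}_t(y,D)=0$ for all $y$, so (2) holds. The same limit shows that the columns with $e(y)>0$ have $\mu$-measure at most $\gamma$. Since $\mu\ge1/(2n)$, there are at most $2\gamma n\le n/k^2$ of them, which proves (ii).

Otherwise, choose $\lambda$ with $\Phi(D,\lambda)=\gamma$. Put $\Lambda=16K\lambda$ and $f=\min\{e,\Lambda\}$. By Lemma 3,

$$\frac{\mathrm{err}_t(y,D)}{\mu(y)}\le f(y)\le\frac{\mathrm{err}_s(y,D)}{\mu(y)}\qquad\text{for all }y\in Y.\tag{9}$$

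In particular every $z$ is within $\sqrt\Lambda$ of $\mathrm{span}\,D$, so Lemma 4 applies. Also $\mathbb Ef\ge\mathbb E\min\{e,\lambda\}=\lambda\gamma$. Hence

$$|\mathbb Ef-\hat{\mathbb E}f|\le\eta\Lambda=\frac{\varepsilon\lambda\gamma}3\le\frac\varepsilon3\,\mathbb Ef.$$

Together with (9), this yields

$$\mathrm{cost}_t(Y,D)\le\mathbb Ef\le(1+\varepsilon)\hat{\mathbb E}f\le(1+\varepsilon)\,\mathrm{cost}_s(C,D),$$

$$\mathrm{cost}_t(C,D)\le\hat{\mathbb E}f\le(1+\varepsilon)\mathbb Ef\le(1+\varepsilon)\,\mathrm{cost}_s(Y,D).$$

For (ii), code $y$ with $s$ atoms if $e(y)\le\Lambda$, and with $t$ atoms otherwise. The total error is at most $\mathbb Ef$. The columns of the second kind have $\mu$-measure at most $\Phi(D,\lambda)=\gamma$, so again there are at most $n/k^2$ of them.

Finally, the running time is dominated by $nhJ$ calls to $\texttt{Test}$ on lists of size $32N$. $\square$

**Corollary 1.** *In the setting of Theorem 1, let $\mathcal D\subseteq\mathbb R^{d\times k}$ and fix any $D^*\in\mathcal D$. Suppose that an algorithm minimizes $\mathrm{cost}_s(C,\cdot)$ over $\mathcal D$ up to a factor $\beta$. Running it on $O(\varepsilon^{-1}\log(2/\delta))$ samples, of size independent of $n$ and $d$, gives with probability at least $1-\delta$ a dictionary $D\in\mathcal D$ with*

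$$\mathrm{cost}_t(Y,D)\le(1+\varepsilon)^2\beta\,\mathrm{cost}_s(Y,D^*).$$

*Proof.* Construct independent coresets with total failure probability at most $\delta/2$. For each of them, $\mathrm{cost}_s(C,D^*)$ is an unbiased estimate of $\mathrm{cost}_s(Y,D^*)$. By Markov's inequality, it is at most $(1+\varepsilon)\,\mathrm{cost}_s(Y,D^*)$ with probability at least $\varepsilon/2$. So with probability at least $1-\delta/2$ this holds for some coreset. Return the computed dictionary with the smallest cost on its own coreset, and apply (2). $\square$

## 8 Slack vs. size

All our lower bounds come from signals that can be isolated one at a time.

**Lemma 5.** *Let $t\ge s\ge1$. Suppose that for arbitrarily large $E$ there are vectors $z_1,\dots,z_n\in\mathbb R^{d-1}$ and dictionaries $D_1,\dots,D_n$, each with at most $k-1$ atoms, such that*

$$\mathrm{err}_t(z_i,D_i)\ge E,\qquad\mathrm{err}_s(z_j,D_i)\le1\quad\text{for }j\ne i.\tag{10}$$

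*Then for every $\alpha\ge1$ there is $Y\in\mathbb R^{d\times n}$ such that every $(s,t,\alpha)$-coreset of $Y$ contains all $n$ columns.*

*Proof.* Take $E>8\alpha^2n$, and let $Y$ consist of the $z_i$. Add to $D_i$ the atom $z_i+\sqrt E\,e$, where $e$ is a new coordinate vector, and pad with zero atoms. The resulting dictionary $D'_i$ satisfies

$$\mathrm{err}_s(z_i,D'_i)\le E,\qquad\mathrm{err}_t(z_i,D'_i)\ge\min_\xi\big(\xi^2E+(1-\xi)^2E\big)=E/2.$$

Let $w_j$ be the weight of $z_j$ in a coreset. The second inequality of (2), applied to $D'_j$, gives $w_jE/2\le\alpha(E+n)$. So $w_j\le4\alpha$. If some $w_i$ is zero, then the first inequality, applied to $D'_i$, gives $E/2\le4\alpha^2n$. This is a contradiction. $\square$

The obstruction is not limited to subsets. By (10), estimates that lie between $\mathrm{cost}_t/\alpha$ and $\alpha\,\mathrm{cost}_s$ for all dictionaries determine which of the $z_i$ are present in the input. Any data structure that provides such estimates must therefore use $\Omega(n)$ bits.

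**Theorem 2.** *Let $t\ge s\ge2$, $k>s$ and $\alpha\ge1$. In each of the following cases there is $Y\in\mathbb R^{d\times n}$, with $d\le2k$, such that every $(s,t,\alpha)$-coreset of $Y$ contains all $n$ columns.*

*(i) $t<2s<k$, and $n$ is arbitrary.*

*(ii) $t<(\ell+1)(s-2^\ell+1)$ for some integer $\ell\ge1$ with $2^\ell\le s$, and $n=2^{\lfloor(k-1)/s\rfloor}$. Such an $\ell$ exists if $t\le s(\log s-\log\log s-1)$, and also if $t=2s$ and $s\ge10$.*

*(iii) $k\ge2(s^2+t)$, for some $n\ge(k/2s)^{s^2/(9t)}$.*

*Proof.* In each case we verify (10). Let $M\ge4$ be a large number.

**(i)** We adapt Har-Peled's idea of two slabs and exponentially separated scales [12]. In addition, we choose the atoms so that omitting any one of them causes a large error.

Let $e_1,e_2,f_1,\dots,f_{s-1},g_1,\dots,g_{s-1}$ be orthonormal, and put $z_j=M^je_1+M^{n+1-j}e_2$. Fix $i$, and put $u=M^{i-1}e_1$ and $v=M^{n-i}e_2$. Then

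$$z_j=M^{j-i+1}u+M^{i-j+1}v.$$

The dictionary $D_i$ has the $2s$ atoms

$$a_1=u+f_1,\qquad a_l=f_l\ \ (1<l<s),\qquad a_s=v-\sum_{l<s}a_l,$$

$$b_1=v+g_1,\qquad b_l=g_l\ \ (1<l<s),\qquad b_s=u-\sum_{l<s}b_l.$$

The span of the $a_l$ contains $v$ and $u+f_1$, so it is within distance 1 of $z_j$ for $j<i$. The span of the $b_l$ does the same for $j>i$.

Consider a combination $\sum x_la_l+\sum x'_lb_l$ with at least one zero coefficient, at distance $\sigma$ from $z_i=Mu+Mv$. By symmetry, assume that some $x'_l$ is zero. The $f_1$-coordinate gives $|x_1-x_s|\le\sigma$. The $g_l$-coordinates give $|x'_l-x'_s|\le\sigma$ for all $l<s$, and hence $|x'_s|\le\sigma$. Since $\|u\|\ge1$, the $e_1$-coordinate gives $|M-(x_1-x_s+x'_s)|\le\sigma$. Thus $\sigma\ge M/3$.

**(ii)** Put $r=2^\ell$, $h=\lfloor(k-1)/s\rfloor$ and $n=2^h$. The signals will be a finite Cantor set placed on the moment curve in $\mathbb R^r$.

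*The Cantor set.* Let $\Delta_{h+1}=M$ and $\Delta_j=\Delta_{j+1}^r$. For $\omega\in\{0,1\}^h$ put $\tau_\omega=\sum_j\omega_j\Delta_j$. If $\omega$ and $\omega'$ first differ at position $j$, then

$$\Delta_j/2\le|\tau_\omega-\tau_{\omega'}|\le2\Delta_j.$$

Fix $\omega$. Let *class $j$* consist of the strings that first differ from $\omega$ at position $j$. Let $\zeta_j$ be the value $\tau_{\omega'}$ of one string $\omega'$ in this class.

*Separating from $\ell$ classes.* Take classes $j_1>\dots>j_\nu$, where $0\le\nu\le\ell$, and define

$$P(x)=\prod_{a=1}^\nu\left(\frac{x-\zeta_{j_a}}{\Delta_{j_a}}\right)^{2^{a-1}}.$$

This polynomial has degree less than $r$, and $|P(\tau_\omega)|\ge2^{-r}$.

Let $x=\tau_{\omega'}$ with $\omega'$ in class $j_b$. We bound the absolute values of the linear factors of $P(x)$:

- those with $a>b$ are at most 2;
- the $2^{b-1}-1$ factors with $a<b$ are at most $2\Delta_{j_b}$;
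- the $2^{b-1}$ factors with $a=b$ are at most $2\Delta_{j_b+1}/\Delta_{j_b}$.

Hence

$$|P(x)|\le2^r\,\Delta_{j_b+1}^{2^{b-1}}/\Delta_{j_b}\le2^r/M.$$

For every string $\omega'$ put $z_{\omega'}=\Lambda(1,\tau_{\omega'},\dots,\tau_{\omega'}^{r-1})$. Let $\pi$ be the coefficient vector of $MP/(2^r\Lambda)$. Choose $\Lambda$ so large that $\|\pi\|\le1$ for all the finitely many choices of $\omega$ and of classes. Then

$$|\langle\pi,z_\omega\rangle|\ge M/4^r,\qquad|\langle\pi,z_{\omega'}\rangle|\le1\ \text{ on the chosen classes.}\tag{11}$$

*The dictionary.* Let $Z_j$ be the matrix of the signals in class $j$, and let $S_j=(I+Z_jZ_j^T)^{1/2}$. Then $\|S_j^{-1}z\|\le1$ for the columns $z$ of $Z_j$. By (11), $\|S_j\pi\|^2\le n$ for a chosen class $j$.

Take an $s\times s$ Vandermonde matrix with distinct nodes, one node per column. Split its $i$th column into its first $s-r$ entries $u_i$ and its last $r$ entries $v_i$. Any $s-r$ of the vectors $u_i$ are linearly independent.

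Add to $\mathbb R^r$ a private block of $s$ coordinates for each class. Let $\Theta$ be a large number. The dictionary $D_\omega$ has $hs\le k-1$ atoms. Atom $(j,i)$ equals $v_i$ in $\mathbb R^r$, equals $(S_j^{-1}v_i,\ \Theta u_i)$ in block $j$, and is zero elsewhere.

For a signal $z$ of class $j$, solve $\sum x_iv_i=z$ and $\sum x_iu_i=0$. This represents $z$ by the $s$ atoms of its class, with error $\|S_j^{-1}z\|^2\le1$.

Now take any set of at most $t$ atoms. By the assumption on $t$, at most $\ell$ classes contribute more than $s-r$ atoms to it. Choose these classes, and let $\pi$ be as in (11). Extend $\pi$ to the private blocks as follows.

- In the block of a chosen class $j$, put $(-S_j\pi,\ 0)$.
- In any other block, put $(0,\ \beta/\Theta)$, where $\langle\beta,u_i\rangle=-\langle\pi,v_i\rangle$ for the atoms taken from that class. There are at most $s-r$ such atoms, so $\beta$ exists.

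Fix $\Theta$ so large that $\|\beta\|\le\Theta$ in all the finitely many cases. The extended vector is orthogonal to the given atoms, and its squared norm is at most $1+hn$. Hence

$$\mathrm{err}_t(z_\omega,D_\omega)\ge\frac{M^2}{16^r(1+hn)},$$

which tends to infinity with $M$.

It remains to check the two special cases. If $s\le t\le s(\log s-\log\log s-1)$, take $\ell=\lfloor\log(s/\log s)\rfloor\ge2$. Then

$$(\ell+1)(s-2^\ell+1)>(\log s-\log\log s)\Big(s-\frac s{\log s}\Big)\ge t.$$

If $t=2s$ and $s\ge10$, take $\ell=2$.

**(iii)** We use the polynomial design of [15]. Put $u=\lfloor s/2\rfloor$, $g=\lfloor t/u\rfloor\ge2$ and $\nu=\lfloor u/g\rfloor<u$. Choose a prime $p$ between $k/(2s)$ and $k/s$. Then $p\ge u$. Take orthonormal vectors $e_{x,a}$ for $1\le x\le u$ and $a\in\mathbb F_p$. For every polynomial $f$ of degree at most $\nu$ over $\mathbb F_p$, let

$$z_f=M\sum_{x=1}^ue_{x,f(x)}.$$

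There are $n=p^{\nu+1}$ signals, and $\nu+1>u/g\ge u^2/t\ge s^2/(9t)$.

To obtain $D_f$, start with all the $e_{x,a}$. For each $x$, replace $e_{x,f(x)}$ by $g+1$ atoms: $g$ new coordinate vectors reserved for $x$, and $e_{x,f(x)}$ minus their sum. These $up+ug\le k/2+t\le k-1$ atoms are linearly independent.

A different polynomial $f'$ agrees with $f$ in at most $\nu$ places. So $z_{f'}$ is an exact combination of at most $u+\nu g\le s$ atoms. The unique representation of $z_f$ has $u(g+1)>t$ atoms. Hence $\mathrm{err}_t(z_f,D_f)$ is a positive constant times $M^2$. $\square$

## 9 Conclusions

For $s\ge2$ and $k>2s$, relative-error coresets of size independent of $n$ exist for all real data exactly when the sparsity may double. A factor $(1+o(1))\log s$ in the sparsity is necessary and sufficient for a size polynomial in the number of atoms.

The size bounds are far from practical, and three questions remain open.

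- At $t=s\lceil\log(s+1)\rceil$, the best exponent of $k$ lies between $\Omega(s/\log s)$ and $O(s^2)$.
- Parts (i) and (ii) of Theorem 2 use numbers with many bits, so less slack may suffice for data of bounded precision.
- Taking a coreset of a coreset compounds the slack. Merge-and-reduce therefore does not directly give a one-pass construction with the same $t$.
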